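# Convex biclustering of functionals: a sharp threshold for the order of fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized fusion biclusters an $N\times q$ array of curves by comparing samples two at a time and covariates two at a time. We ask what this pairwise construction costs when the penalty is convex. A penalty has order $k$ if it is invariant under relabeling and is a sum of convex terms, each involving at most $k$ samples or at most $k$ covariates. For Gaussian errors and balanced checkerboards without main effects, no such penalty produces the true biclusters when the mean functions are smaller than a constant times $k^{-1/2}$. Conversely, for boundedly many clusters of comparable sizes, an explicit penalty of order $k$ recovers them once their separation exceeds a constant times the sum of $k^{-1/2}$ and a sampling error. For the symmetric two-by-two Gaussian checkerboard, with $m$ measurements per curve, error variance $\sigma^2$, and $k$ in an intermediate range, the threshold is sharp and equals $\sigma\{8/(\pi mk)\}^{1/2}$. All results assume independent random time points and a slowly growing basis.

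*AMS 2020 subject classifications:* primary 62H30; secondary 62R10

*Keywords:* Biclustering, Exact recovery, Functional data, Penalized fusion

## 1. Introduction

In time-course studies, a short and noisy curve is recorded for each covariate of each sample. Biclustering groups both the samples and the covariates, so that the curves in each block share a mean function. One curve may carry little information, and the hope is that many weak curves together reveal the blocks.

Fang et al. [8] approach this problem with three penalties. One smooths each curve, one fuses all pairs of samples, and one fuses all pairs of covariates. With a concave fusion penalty, they prove that the oracle estimator is a local minimizer, even when the signal per curve tends to zero. This does not tell us which local minimizer an algorithm will find. A convex penalty, as in convex clustering [6] and biclustering [5], would remove that difficulty.

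The available theory for convex fusion, however, needs strong signals. With equal weights, the exact recovery results of [11,13,14] require the distances between cluster centers to be at least of the order of the cluster diameters. In our setting, the signal per curve must then be comparable to the noise. Dunlap and Mourrat [7] show that the Euclidean fusion penalty does fail for nearby clusters. Their result concerns one penalty, and leaves open whether another norm, a second direction of fusion, or a smoothing term could help. Low-rank structure has also been combined with fusion. Buch et al. [2] impose a nonconvex rank constraint to cope with high dimension, and Lin and Zhang [11] penalize the nuclear norm of each centroid separately.

The three penalties of [8] have two features in common: they ignore the labeling, and each term involves at most two rows or two columns. In this article, we ask **how many rows or columns a convex penalty must examine jointly in order to recover weak biclusters.** We obtain three results.

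1. For balanced Gaussian checkerboards without main effects, every penalty of order $k$ fails when the signal is below a constant times $k^{-1/2}$. In particular, no convex pairwise penalty that ignores the labeling can handle a vanishing signal of this kind.
2. For boundedly many clusters of comparable sizes, adding nuclear norms of groups of $k$ samples attains this rate, up to a sampling error. With a fixed basis, this determines the critical separation up to constants.
3. For the symmetric two-by-two Gaussian checkerboard and intermediate $k$, we find the exact constant.

We are not aware of earlier lower bounds over all such penalties, or of an exact threshold in terms of their order.

Some of the ideas have precedents. Fooling a relaxation with distributions that exist only on small subsets is the standard method for Sherali–Adams lower bounds [3], and the scale $k^{-1/2}$ appears in correlation rounding [10]. Here the convex terms are arbitrary, and the same construction must work for rows and columns while preserving cluster sizes. Our upper bounds use the witness method [18] and decomposability of the nuclear norm [12]. For scalar block models, methods other than fusion are known to achieve exact recovery [1,9].

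Section 2 gives the model, the penalties, and the results. Section 3 discusses their scope, and Appendix A contains the proofs.

## 2. Methods

### 2.1. Data and model settings

For sample $i\le N$ and covariate $j\le q$, we observe
$$Y_{ijl}=g_{ij}(t_{ijl})+\epsilon_{ijl},\qquad l=1,\dots,m,$$
where $m\ge1$ is fixed. There are $K_r$ sample (row) clusters and $K_c$ covariate (column) clusters, and $g_{ij}$ depends only on the clusters of $i$ and $j$.

Let $U_p(t)\in\mathbb R^p$ be a vector of basis functions, and let $U_{ij}$ be the $m\times p$ matrix with rows $U_p(t_{ijl})^\top$. We regard $\beta=(\beta_{ij})$, with $\beta_{ij}\in\mathbb R^p$, as an $Np\times q$ matrix. The lack of fit is
$$L_0(\beta)=\frac1{2m}\sum_{i,j}\|Y_{ij}-U_{ij}\beta_{ij}\|_2^2 .$$
Write $\beta_i^{(r)}$ and $\beta_j^{(c)}$ for the vectors of all coefficients of sample $i$ and of covariate $j$. For a set $S$ of samples, $\beta_S$ is the corresponding $|S|p\times q$ submatrix. Put $|\beta|_\infty=\max_{i,j}\sup_t|U_p(t)^\top\beta_{ij}|$.

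Let $\|\cdot\|$ be the $L^2$ norm under the law of the time points, and let $U_p^\top\beta^*_{ij}$ be the $L^2$ projection of $g_{ij}$ onto the basis. The *separation* $b$ is the smallest of the numbers
$$\Big\{\frac1q\sum_j\|U_p^\top(\beta^*_{ij}-\beta^*_{i'j})\|^2\Big\}^{1/2},\qquad 
\Big\{\frac1N\sum_i\|U_p^\top(\beta^*_{ij}-\beta^*_{ij'})\|^2\Big\}^{1/2},$$
over $i,i'$ in different clusters and $j,j'$ in different clusters. An estimate *recovers the biclusters* if two of its rows, or two of its columns, are equal exactly when they belong to the same true cluster.

### 2.2. Biclustering via fusion of order $k$

For $k\le\min(N,q)$, let $\mathcal P_k$ be the class of penalties
$$\Omega(\beta)=\sum_{|S|=k}\phi_r\big((\beta_{ij})_{i\in S,\,j\le q}\big)+\sum_{|T|=k}\phi_c\big((\beta_{ij})_{i\le N,\,j\in T}\big).$$
Here $\phi_r$ and $\phi_c$ are convex, take values in $[0,\infty]$, vanish at zero, and are invariant under permutations of the samples and of the covariates in their arguments.

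Terms with fewer than $k$ rows or columns can be absorbed into these sums, and infinite values encode constraints. The class $\mathcal P_2$ contains the penalty of [8] with its concave function replaced by a linear one. It also contains the versions with any other permutation-invariant fusion norm and any convex roughness penalty.

For the upper bound, define
$$F(\beta)=\frac{\sqrt q}{N}\sum_{i<i'}\|\beta_i^{(r)}-\beta_{i'}^{(r)}\|_2+\frac{\sqrt N}{q}\sum_{j<j'}\|\beta_j^{(c)}-\beta_{j'}^{(c)}\|_2,\qquad R_k(\beta)=N\sqrt{\frac qk}\;\mathrm E_S\|\beta_S\|_*,$$
where $\mathrm E_S$ averages over all sets of $k$ samples and $\|\cdot\|_*$ is the nuclear norm. Let $D$ be the second-difference penalty matrix of [8]. We use only that it is positive semidefinite with bounded norm. We minimize
$$L_0(\beta)+\frac{\gamma_1}2\sum_{i,j}\beta_{ij}^\top D\beta_{ij}+\lambda\{F(\beta)+R_k(\beta)\}\quad\text{subject to }|\beta|_\infty\le M. \tag{1}$$

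The proof explains the role of each term. Within a block, the noise splits into row effects, column effects, and interactions. Row fusion removes the first part, column fusion the second, and $R_k$ the third.

### 2.3. Computation

Problem (1) is convex and does not take the numbers of clusters as input. It is defined for all $2\le k\le N$. When $k=N$, the term $R_k$ is a single nuclear norm, whose proximal map is singular value thresholding. This is the version suited to computation. Intermediate orders have $\binom Nk$ terms and serve to locate the threshold.

### 2.4. Statistical properties

We let $N,q\to\infty$, and allow $p$, $k$, and the mean functions to vary with them. The constants in the following conditions are fixed.

**(C1)** The time points are independent and identically distributed. The eigenvalues of $\Sigma=\mathrm E\,U_p(t)U_p(t)^\top$ are bounded away from $0$ and $\infty$, and $\sup_t\|U_p(t)\|_2^2\le Cp$.

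**(C2)** The pairs $(t_{ij},\epsilon_{ij})$ are independent across cells, and $\mathrm E\{\exp(x^\top\epsilon_{ij})\mid t_{ij}\}\le\exp(\sigma^2\|x\|_2^2/2)$ for all $x\in\mathbb R^m$.

**(C3)** Each cluster contains at least a fraction $\alpha>0$ of the samples or covariates. The functions $g_{ij}$ and their projections are bounded in absolute value by $M$.

**(C4)** $\xi:=p\{\log(Nq)/\min(N,q)\}^{1/2}\to0$.

**(C5)** The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the time points, with $\sigma>0$. The numbers $K_r,K_c\ge2$ are fixed, and the clusters in each direction have equal sizes. There are no main effects: $\sum_ig_{ij}=0$ for all $j$, and $\sum_jg_{ij}=0$ for all $i$.

Condition (C1) holds for rescaled B-splines with equally spaced knots when the time density is bounded above and away from zero. Condition (C2) allows correlation within a curve. Condition (C5) describes the instances used for the lower bound.

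**Theorem 1.** *Assume (C1), (C4), and (C5), and let $2\le k\le\min(N,q)$. There is a constant $c_0>0$ such that, if $\max_{i,j}\sup_t|g_{ij}(t)|\le c_0k^{-1/2}$, the following holds with probability tending to one. For all $\Omega\in\mathcal P_k$ simultaneously, every minimizer of $L_0+\Omega$ that is constant on the true blocks is constant on the whole array.*

Thus every minimizer either splits a true cluster or merges everything. Since the statement is simultaneous, the tuning parameters and even the functions $\phi_r,\phi_c$ may be chosen with knowledge of the data and the truth.

For example, take $N=q$, $p\asymp N^{1/4}$, and the nine distinct block functions $x_{k_r}y_{k_c}\cos(2\pi t)/\log N$, where $x=(1,2,-3)$ and $y=(1,4,-5)$. These meet the signal conditions of [8, Theorem 2], so the oracle estimator is a local minimizer of the suitably tuned concave objective. By Theorem 1, no penalty in $\mathcal P_k$ with bounded $k$ recovers these biclusters.

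**Theorem 2.** *Assume (C1)–(C4), and let $2\le k\le N$. There are constants $C_1,C_2,C_3$ such that, if*
$$\lambda\ge C_1(k^{-1/2}+\xi),\qquad 0\le\gamma_1\le\lambda,\qquad b\ge C_2\lambda,$$
*then with probability tending to one, (1) has a unique minimizer $\hat\beta$. It recovers the biclusters, and $\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}^*\|_2\le C_3\lambda$.*

No condition on the singular values of the block pattern is needed. Refitting on the recovered blocks gives the oracle estimator. Since $b\le2M$, the theorem is informative once $k$ exceeds a constant, which does not depend on $p$.

To identify the exact threshold, consider the *symmetric model*. It is the case of (C5) with
$$g_{ij}=\tfrac b2\,u_iv_j\,g,\qquad g=U_p^\top w,\quad\|g\|=1,\quad\sup_t|g(t)|\le M,$$
where $u\in\{\pm1\}^N$ and $v\in\{\pm1\}^q$ have zero sums.

**Theorem 3.** *Consider the symmetric model under (C1). Suppose that $\log^2(Nq)\ll k\ll\xi^{-2}$ and $b=\nu\sigma/\sqrt{mk}$ for a fixed $\nu>0$.*

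*(i) If $\nu<\sqrt{8/\pi}$, the conclusion of Theorem 1 holds.*

*(ii) If $\nu>\sqrt{8/\pi}$, there is a nonrandom $\Omega\in\mathcal P_k$, not depending on $u$, $v$, or $g$, such that with probability tending to one, $L_0+\Omega$ has a unique minimizer and it recovers the biclusters.*

The threshold depends on neither the shape $g$ nor the dimension $p$. Finally, for a fixed basis we obtain the rate at every order.

**Corollary 1.** *Assume (C1) and (C4) with $p$ fixed. Let $2\le k\le\min(N,q)$ and*
$$b_k=k^{-1/2}+\{\log(Nq)/\min(N,q)\}^{1/2}.$$
*There are constants $c,C>0$ with the following properties. If (C2) and (C3) hold and $b\ge Cb_k$, some penalty in $\mathcal P_k$ recovers the biclusters with probability tending to one. If $b\le cb_k$, no data-driven choice from $\mathcal P_k$ does so in the symmetric model with uniformly random balanced labels.*

The proof shows that the second term of $b_k$ is necessary for every estimator. Hence, for fixed $p$, problem (1) with $k=N$ attains the optimal separation rate.

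## 3. Discussion

In the range of Theorem 3, a convex penalty must examine about $8\sigma^2/(\pi mb^2)$ samples or covariates jointly, and this many suffice. At a fixed order, enlarging the array does not drive the threshold to zero.

The lower bounds do not cover nonconvex penalties such as MCP, or data-driven weights attached to individual pairs as in [5]. They concern exact fusion, and say nothing about clustering the fitted coefficients afterwards. We have not optimized the dependence of $\xi$ on $p$ or studied data-driven selection of $\lambda$. The exact constant outside the range of Theorem 3 remains open.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants, "whp" means with probability tending to one, and $\operatorname{av}$ averages over all cells. Let $P_r$ and $P_c$ be the orthogonal projections that average within row and column clusters, and put $Q_r=I-P_r$ and $Q_c=I-P_c$. Then $\bar\beta=P_r\beta P_c$ is the projection of $\beta$ onto the space $\mathcal M$ of block-constant arrays. It is also the average of $\beta$ over all permutations within clusters. Define
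$$H_{ij}=U_{ij}^\top U_{ij}/m,\qquad Z^0_{ij}=U_{ij}^\top\epsilon_{ij}/m,\qquad G(\beta)=-\nabla L_0(\beta),$$
$$\sigma_m=\sigma/\sqrt m,\qquad \zeta=\{p\log(Nq)/(Nq)\}^{1/2}.$$
In matrix products, $g_{ij}$ denotes the vector of its values at the time points.

By the matrix Bernstein inequality [16], whp and uniformly in operator norm,
$$\frac1{|B|}\sum_{(i,j)\in B}H_{ij}=\begin{cases}\Sigma+o(1),&B\text{ a row or column of a block},\\ \Sigma+O(\zeta),&B\text{ a block}.\end{cases}\tag{A.1}$$
We work on this event. We also use two standard facts [17]. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. The unit ball of an $n$-dimensional normed space has an $\eta$-net with at most $(3/\eta)^n$ points, for $\eta\le1$.

Let $\varepsilon$ be a vector of independent fair signs and $\mathcal E$ an event determined by it. By separation of convex sets,
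$$x=\mathrm E\{\varepsilon f(\varepsilon)1_{\mathcal E}\}\text{ for some }|f|\le1\iff x^\top y\le\mathrm E\{|\varepsilon^\top y|1_{\mathcal E}\}\text{ for all }y.\tag{A.2}$$
Khintchine's inequality [15] states that $\mathrm E|\varepsilon^\top y|\ge\|y\|_2/\sqrt2$.

### A.1. Lower bounds

Fix $u\in\{0,\pm1\}^N$ and $v\in\{0,\pm1\}^q$ with zero sums. Call $A\in\mathbb R^{N\times q}$ *row-realizable* if there is a random triple $(S,u',v')$ such that:

- $S$ is a uniform set of $k$ samples, and $v'$ is a permutation of $v$;
- $u'\in\{0,\pm1\}^S$, and the multiset of its entries has the same unconditional law as that of $(u_i)_{i\in S}$;
- $\mathrm E(u_i'v_j'\mid S)=A_{ij}$ for all $i\in S$ and all $j$.

Column-realizability is defined symmetrically. Let $\mathcal A_3$ be the set of matrices with both properties. Let $\mathcal A_1$ consist of the matrices $u'\mathbf 1^\top$ with $u'$ a permutation of $u$, and $\mathcal A_2$ of the matrices $\mathbf 1v'^\top$ with $v'$ a permutation of $v$. All three sets are symmetric about zero, and their matrices have entries in $[-1,1]$.

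**Lemma 1.** *Let $\beta_{ij}=a_0+u_ia_1+v_ja_2+u_iv_ja_3$ with $a_0,\dots,a_3\in\mathbb R^p$. If $s\in\{1,2,3\}$, $A\in\mathcal A_s$, and $\beta'_{ij}=a_0+A_{ij}a_s$, then $\Omega(\beta')\le\Omega(\beta)$ for every $\Omega\in\mathcal P_k$.*

**Proof.** For $s=1$, $\beta'$ is the average of the two permuted copies of $\beta$ with labels $(u',v)$ and $(u',-v)$. The case $s=2$ is symmetric.

For $s=3$, multiply $u'$ and $v'$ by a common independent fair sign. This preserves the three properties and makes both conditional means zero. Hence $\beta'_S$ is the conditional mean of the array $(a_0+u_i'a_1+v_j'a_2+u_i'v_j'a_3)_{i\in S,\,j\le q}$. The value of $\phi_r$ at this array depends only on the multiset of entries of $u'$. Jensen's inequality gives $\mathrm E_S\phi_r(\beta'_S)\le\mathrm E_S\phi_r(\beta_S)$. The same argument applies to $\phi_c$. □

Pair each $+1$ entry of $u$ with a $-1$ entry, and let $[i]$ be the pair containing $i$. Do the same for $v$.

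**Lemma 2.** *For any numbers $x_{[i][j]}\in[-1,1]$, the matrix with entries $u_iv_jx_{[i][j]}/\sqrt{2k}$, taken to be zero if $u_iv_j=0$, belongs to $\mathcal A_3$.*

**Proof.** Give each row pair a fair sign, independently of the other pairs and of $S$, and set $u_i'=u_i\varepsilon_{[i]}$. The full vector $u'$ is a permutation of $u$, so its restriction to $S$ has the required law.

The set $S$ meets at most $k$ pairs. By (A.2) and Khintchine's inequality, for each column pair there is a function $|f_{[j]}|\le1$, depending on $S$, with $\mathrm E\{\varepsilon_{[i]}f_{[j]}(\varepsilon)\}=x_{[i][j]}/\sqrt{2k}$ for all those pairs. Set $v_j'=v_j\varepsilon'_{[j]}$, where $\varepsilon'_{[j]}$ is a sign with conditional mean $f_{[j]}(\varepsilon)$. This proves row-realizability, and the column case is symmetric. □

**Proof of Theorem 1.** Let $\hat\beta\in\mathcal M$ minimize $L_0+\Omega$. None of the events below depends on $\Omega$. Since $L_0(\hat\beta)\le L_0(0)\le CNq$ whp, (A.1) gives $\max\|\hat\beta_{ij}\|_2\le C$.

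Decompose $\hat\beta$ into its grand mean, centered main effects, and doubly centered interactions:
$$\hat\beta_{ij}=a_0+a_i^{(r)}+a_j^{(c)}+a_{ij}^{(r,c)}.$$
With $\omega_{ij}(d)=(d^\top H_{ij}d)^{1/2}$, define
$$\Gamma=\operatorname{av}\omega_{ij}(a_{ij}^{(r,c)}),\qquad J=\operatorname{av}\frac{\|g_{ij}\|_2}{\sqrt m}\,\omega_{ij}(a_{ij}^{(r,c)}),$$
$$\Psi=\frac{\max\|a_i^{(r)}\|_2}{\sqrt q}+\frac{\max\|a_j^{(c)}\|_2}{\sqrt N}+\frac{\Gamma}{\sqrt k}.$$
Since $\omega_{ij}(d)\le C\sqrt p\|d\|_2$, (A.1) gives $\Gamma\ge c\max\|a_{ij}^{(r,c)}\|_2/\sqrt p$. It therefore suffices to show that $\Psi=0$. Moreover, $\zeta\sqrt q$, $\zeta\sqrt N$, and $\zeta\sqrt{kp}$ are all at most $\xi$. Hence $\zeta$ times the norm of any main effect or interaction is $o(1)\Psi$.

We bound $R=\operatorname{av}(\hat\beta_{ij}-a_0)^\top G_{ij}(\hat\beta)$ from both sides.

*Upper bound.* We have
$$G_{ij}(\hat\beta)=Z^0_{ij}+U_{ij}^\top g_{ij}/m-H_{ij}a_0-H_{ij}(\hat\beta_{ij}-a_0).$$
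The last term contributes a nonpositive amount to $R$. By Chebyshev's inequality and (A.1), the block averages of the first three terms are whp $0$, $\Sigma\beta^*_{ij}$, and $-\Sigma a_0$, up to $O(\zeta)$. The array $\hat\beta-a_0$ has mean zero, and $\beta^*$ has no main effects. Thus, up to $o(1)\Psi$, the only remaining contribution is $\operatorname{av}a_{ij}^{(r,c)\top}U_{ij}^\top g_{ij}/m$. By Cauchy–Schwarz,
$$R\le J+o(1)\Psi.\tag{A.3}$$

*Lower bound.* Fix a sample cluster $I$. Let $u$ equal $1$ on $I$, $-1$ on one other cluster, and $0$ elsewhere. Replace row $i$ of $\hat\beta$ by a weighted average of the cluster rows, with weight $(1+u_i)/K_r$ on $I$ and weight $\{1-u_i/(K_r-1)\}/K_r$ on each other cluster. These weights form a doubly stochastic $K_r\times K_r$ matrix. As the clusters have equal sizes, Birkhoff's theorem shows that the result is an average of permuted copies of $\hat\beta$.

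Do the same for a covariate cluster $I'$, with a vector $v$. The resulting array has penalty at most $\Omega(\hat\beta)$. It has the form in Lemma 1, where for $i\in I$ and $j\in I'$,
$$a_1=\frac{a_i^{(r)}}{K_r-1},\qquad a_2=\frac{a_j^{(c)}}{K_c-1},\qquad a_3=\frac{a_{ij}^{(r,c)}}{(K_r-1)(K_c-1)}.$$

By convexity and optimality, $\Omega(\beta')\le\Omega(\hat\beta)$ implies $\langle G(\hat\beta),\beta'-\hat\beta\rangle\le0$. Lemma 1 therefore gives $R\ge T_s(\hat\beta,a_s)$ for $s=1,2,3$, where
$$T_s(\beta,d)=\sup_{A\in\mathcal A_s}\operatorname{av}A_{ij}\,d^\top G_{ij}(\beta).$$

Condition on the time points, and fix $\beta$ and a unit vector $d$. Then $T_s$ is a seminorm of a shifted Gaussian array. By symmetry and convexity, removing the shift cannot increase its mean. Its mean is thus at least
$$W_s(d)=\sigma_m\,\mathrm E_z\sup_{A\in\mathcal A_s}\operatorname{av}A_{ij}\,\omega_{ij}(d)z_{ij},$$
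where the $z_{ij}$ are independent standard normal variables.

By (A.1), $T_s$ is $C(Nq)^{-1/2}$-Lipschitz in the errors. Apply Gaussian concentration on a net of mesh $(Nq)^{-2}$ for $d$ and the bounded block values of $\beta\in\mathcal M$. The net has at most $\exp\{Cp\log(Nq)\}$ points, and $T_s$ and $W_s$ are whp $Cp$-Lipschitz in these parameters. By homogeneity in $d$, whp,
$$R\ge W_s(a_s)-C\zeta\|a_s\|_2\ge W_s(a_s)-o(1)\Psi.\tag{A.4}$$

Choosing the sign of each row pair optimally and using (A.1) gives $W_1(d)\ge c\|d\|_2/\sqrt q$. Likewise, $W_2(d)\ge c\|d\|_2/\sqrt N$. Choosing each $x_{[i][j]}=\pm1$ optimally in Lemma 2 gives
$$W_3(d)\ge ck^{-1/2}\operatorname{av}|u_iv_j|\,\omega_{ij}(d).$$
There are boundedly many choices of $(I,I',s)$, and we take the best one in (A.4). For some constant $c_*>0$ not depending on $c_0$, this and (A.3) yield
$$\{c_*-o(1)\}\Psi\le J.\tag{A.5}$$
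Finally, $J\le c_0k^{-1/2}\Gamma\le c_0\Psi$. Taking $c_0=c_*/2$ forces $\Psi=0$. □

The sharp constant requires a larger realizable matrix than Lemma 2 provides.

**Lemma 3.** *Let $u,v$ be sign vectors with zero sums, and let $\log^2(Nq)\ll k\ll\min(N,q)/\log(Nq)$. Let the $X_{ij}$ be independent, identically distributed, symmetric, and bounded by a fixed constant, with $\mathrm EX_{ij}^2\le1$. Let $X^\circ$ be the doubly centered version of $X$. For fixed $0<\rho<\sqrt{2/\pi}$, whp $\rho X^\circ/\sqrt k\in\mathcal A_3$.*

**Proof.** By symmetry, it suffices to prove row-realizability. Choose $\delta\in(0,1)$ with
$$\rho_1=\rho(1+\delta)^2/(1-\delta)<\sqrt{2/\pi}.$$
Let $\varepsilon$ be uniform on $\{\pm1\}^k$, and let $\mathcal E=\{|\sum_i\varepsilon_i|\le(kN)^{1/4}\}$. Then $P(\mathcal E^c)\le\sqrt{k/N}\to0$.

*Step 1: one column.* We claim that, for large $N$ and $q$, the conditions in (A.2) hold whenever $\|x\|_2\le\rho_1$ and $\|x\|_\infty\le C/\sqrt k$.

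Take a unit vector $y$, and obtain $y'$ by setting to zero its coordinates that exceed $k^{-1/4}$ in absolute value. There are at most $\sqrt k$ of these, so $x^\top y\le\rho_1\|y'\|_2+Ck^{-1/4}$. The Wasserstein distance between $\varepsilon^\top y'$ and $\mathcal N(0,\|y'\|_2^2)$ is at most $C\sum|y_i'|^3/\|y'\|_2^2\le Ck^{-1/4}$ [4]. Hence
$$\mathrm E|\varepsilon^\top y|\ge\mathrm E|\varepsilon^\top y'|\ge\sqrt{2/\pi}\,\|y'\|_2-Ck^{-1/4},$$
and so $x^\top y\le\rho_1\sqrt{\pi/2}\;\mathrm E|\varepsilon^\top y|+o(1)$. The claim follows because $\rho_1\sqrt{\pi/2}<1$, $\mathrm E|\varepsilon^\top y|\ge2^{-1/2}$, and $\mathrm E\{|\varepsilon^\top y|1_{\mathcal E^c}\}=o(1)$.

*Step 2: exceptional columns.* For a set $S$, put $x_j=k^{-1/2}(X_{ij}-\bar X_{\cdot j})_{i\in S}$, where $\bar X_{\cdot j}$ is the full column mean. These vectors are independent and symmetric. Call $j$ *exceptional* for $S$ if $\|x_j\|_2>1+\delta$. By Hoeffding's inequality, this has probability at most $e^{-ck}$.

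Let $r=\lceil C\log(Nq)\rceil$ with $C$ large. Since $N^k(qe^{-ck})^r\to0$, whp no $S$ has more than $r$ exceptional columns. By Markov's inequality, whp the fraction of sets $S$ having any is at most $e^{-ck/2}$.

For exceptional $j$, put $f_j=0$. Otherwise, let $f_j$ be the function of least $L^2$ norm satisfying
$$|f_j|\le1,\qquad\mathrm E\{\varepsilon f_j(\varepsilon)1_{\mathcal E}\}=\rho\,\frac{1+\delta}{1-\delta}\,x_j .$$
It exists by Step 1 and, being unique, is odd in $x_j$. Put $\bar f=q^{-1}\sum_jf_j$. There are at most $(2N)^k=e^{o(q)}$ pairs $(S,\varepsilon)$, so Hoeffding's inequality gives $|\bar f(\varepsilon)|\le\delta$ for all of them whp.

*Step 3: the construction.* Fix $X$ in these events. Every vector in $[-1,1]^q$ with zero sum is the mean of a random balanced sign vector, since these sign vectors are the vertices of that polytope. Given $S$, generate $(u',v')$ through the following disjoint cases.

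- (a) With probability $1-\delta$, draw $\varepsilon$. If $\mathcal E$ occurs, set $u'=\varepsilon$ and draw a balanced $v'$ with means $\{f_j(\varepsilon)-\bar f(\varepsilon)\}/(1+\delta)$.
- (b) For each exceptional $j$, with probability $\delta/r$, let $u'$ consist of independent signs with mean vector $(r\rho/\delta)x_j$. Independently draw a balanced $v'$ with mean $e_j-\mathbf 1/q$, where $e_j$ is the $j$th coordinate vector. The means of $u'$ are $O(r/\sqrt k)=o(1)$, so this is possible.
- (c) In all remaining cases, draw $u'$ as specified in Step 4, and an independent uniform balanced $v'$.

Case (c) contributes zero to the conditional mean. The other two give
$$\mathrm E(u'v'^\top\mid S)=\rho\sum_jx_j(e_j-\mathbf 1/q)^\top=\rho X_S^\circ/\sqrt k.$$

*Step 4: the law of $\sum u_i'$.* Let $\pi_t=P(\sum_i\varepsilon_i=t)$ and $h_t=P(\sum_{i\in S}u_i=t)$. In case (b), the law of $u'$ has density at most $e^{o(k)}$ relative to the uniform law. Hence cases (a) and (b) give $\sum u_i'=t$ with total probability at most
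$$\big\{(1-\delta)1_{\{|t|\le(kN)^{1/4}\}}+e^{-ck/2+o(k)}\big\}\pi_t.\tag{A.6}$$

For every attainable $t$, we have $h_t/\pi_t\ge(1-2k/N)^k=e^{-o(k)}$. This ratio also equals the probability that $N-k$ fair signs sum to $-t$, divided by the probability that $N$ fair signs sum to zero. By Stirling's formula, it tends to one uniformly for $|t|\le(kN)^{1/4}$. Thus (A.6) is eventually at most $h_t$ for every $t$.

The amounts by which cases (a) and (b) fall short of $h_t$ are therefore nonnegative, and they sum to the probability of case (c). In that case, draw $\sum u_i'$ with probabilities proportional to these amounts. Then $\sum u_i'$ has law $(h_t)$, as required. □

**Proof of Theorem 3(i).** Inequalities (A.3)–(A.5) remain valid, because they use only that the signal is bounded. Now $u,v$ are the true sign vectors, and
$$J=\frac{\nu\sigma_m}{2\sqrt k}\operatorname{av}\omega_{ij}(w)\,\omega_{ij}(a_3).$$
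Choose $\rho<\sqrt{2/\pi}$ and $K<\infty$ such that $\rho\vartheta>\nu/2$, where $\vartheta=\mathrm E\,z^21_{\{|z|\le K\}}$ for a standard normal $z$.

Since $\omega_{ij}(w)\le M$ and $\mathrm E\,\omega_{ij}(w)^2=1$, Lemma 3 applies to $X_{ij}=\omega_{ij}(w)z_{ij}1_{\{|z_{ij}|\le K\}}$. Hoeffding's inequality also gives $\max|X_{ij}-X_{ij}^\circ|\le C\xi$ whp. Let $\mathcal B$ be the event that both conclusions hold. Whp, its conditional probability given the time points is $1-o(1)$. Hence, uniformly in $i,j$,
$$\mathrm E_z(X_{ij}^\circ z_{ij}1_{\mathcal B})=\vartheta\,\omega_{ij}(w)+o(1).$$
Taking $A=\rho X^\circ1_{\mathcal B}/\sqrt k$ in the definition of $W_3$ gives
$$W_3(a_3)\ge(2\rho\vartheta/\nu)J-o(1)\Psi.$$
As $2\rho\vartheta/\nu>1$, (A.3) and (A.4) imply $J\le o(1)\Psi$. Then (A.5) gives $\Psi=0$. □

### A.2. Upper bounds

For an array $Z$, let $\|Z\|_\#$ be the least $x$ such that, for all sets $S$ of $k$ samples and all $i,j$,
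$$\|Z_S\|_{\rm op}\le x\sqrt q\,(1+\sqrt k\,\xi),\qquad\|(ZP_c)_i^{(r)}\|_2\le x\sqrt q\,\xi,\qquad\|(P_rZ)_j^{(c)}\|_2\le x\sqrt N\,\xi.$$
For $\beta\in\mathcal M$, define
$$Z_{ij}(\beta)=Z_{ij}^0+(U_{ij}^\top g_{ij}/m-\Sigma\beta_{ij}^*)-(H_{ij}-\Sigma)\beta_{ij}.\tag{A.7}$$
Then $G_{ij}(\beta)=Z_{ij}(\beta)+\Sigma(\beta^*_{ij}-\beta_{ij})$, so $G(\beta)-Z(\beta)\in\mathcal M$.

**Lemma 4.** *Under (C1)–(C4), whp the three arrays on the right of (A.7) have $\#$-norms at most $C$, $C$, and $C|\beta|_\infty$, for all $\beta\in\mathcal M$.*

**Proof.** Let $Z$ be one of these arrays, with $\beta$ fixed and $|\beta|_\infty\le1$. Let $y=\sum x_{ij}^\top Z_{ij}$ for nonrandom vectors with $\sum\|x_{ij}\|_2^2\le1$, and put $V=\sum x_{ij}^\top H_{ij}x_{ij}$. Then $V\le Cp$ and $\mathrm EV\le C$.

For $Z^0$, the variable $y$ is sub-Gaussian given the time points, with variance proxy $CV$. For the other two arrays, the same holds after the usual symmetrization, which can only increase expectations of convex functions. Therefore, for large $C'$,
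$$\mathrm E\exp\{y^2/(C'p)\}\le\mathrm E(1+CV/p)\le e^{C/p}.$$

The columns of $Z$ are independent. For fixed $S$ and a unit vector $x\in\mathbb R^{kp}$, it follows that
$$P\{\|Z_S^\top x\|_2^2>C(q+pt)\}\le e^{-t}.$$
Take $t=Ckp\log(Nq)$ and a union bound over $S$ and a $1/2$-net of $x$. This gives the first bound in the $\#$-norm.

Next, $\|(ZP_c)_i^{(r)}\|_2^2$ is the sum, over column clusters $I'$, of $\||I'|^{-1/2}\sum_{j\in I'}Z_{ij}\|_2^2$. The same moment bound and a net in $\mathbb R^p$ bound each term by $Cp^2\log(Nq)\le Cq\xi^2$. The third bound is symmetric. With suitable constants, the total failure probability is at most $(Nq)^{-p}$.

Finally, the third array is linear in $\beta$, and $\dim\mathcal M\le p/\alpha^2$. A union bound over a $1/2$-net in the norm $|\cdot|_\infty$ gives uniformity in $\beta$. □

**Lemma 5.** *Let $\Omega=\gamma F+\Omega_1$ with $\Omega_1$ convex. Let $\tilde\beta$ minimize $L_0+\Omega$ over $\mathcal M$, with finite value, and put $Z=Z(\tilde\beta)$. Suppose that $\gamma\alpha/2>\xi\|Z\|_\#$ and that, for all $\beta$,*
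$$\Omega_1(\beta)\ge\Omega_1(\bar\beta)+\langle Z,Q_r\beta Q_c\rangle.\tag{A.8}$$
*Then every $\beta\notin\mathcal M$ has a strictly larger objective value than $\tilde\beta$.*

**Proof.** Take $\beta\notin\mathcal M$ with finite penalty, and put
$$\Delta=\sqrt q\sum_i\|(Q_r\beta)_i^{(r)}\|_2+\sqrt N\sum_j\|(\beta Q_c)_j^{(c)}\|_2>0.$$
By Jensen's inequality, passing from $\beta$ to $\bar\beta$ does not increase the between-cluster part of $F$. The within-cluster part becomes zero. By the triangle inequality it was at least $\alpha\Delta/2$, so $F(\beta)-F(\bar\beta)\ge\alpha\Delta/2$. On the other hand,
$$\langle Z,Q_r\beta P_c+P_r\beta Q_c\rangle\le\xi\|Z\|_\#\,\Delta.$$

Write $G=G(\tilde\beta)$, and recall that $G-Z\in\mathcal M$. With (A.8), we obtain $\Omega(\beta)>\Omega(\bar\beta)+\langle G,\beta-\bar\beta\rangle$. Optimality on $\mathcal M$ gives $\Omega(\bar\beta)\ge\Omega(\tilde\beta)+\langle G,\bar\beta-\tilde\beta\rangle$. Convexity gives $L_0(\beta)\ge L_0(\tilde\beta)-\langle G,\beta-\tilde\beta\rangle$. Adding these three inequalities proves the lemma. □

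Let $P_S$ average the rows of $\beta_S$ that lie in the same cluster, and put $Q_S=I-P_S$. Extend $Q_S$ by zero outside $S$. By symmetry, $\mathrm E_SQ_S$ acts on the rows of a cluster $I$ as $\kappa_IQ_r$. Taking traces,
$$\kappa_I=\frac{\mathrm E_S(|S\cap I|-1)_+}{|I|-1}\ge\frac{\mathrm E_S\{|S\cap I|(|S\cap I|-1)\}}{k(|I|-1)}\ge\frac{\alpha k}{2N}.\tag{A.9}$$

**Proof of Theorem 2.** By (A.1), $L_0$ is strongly convex on $\mathcal M$. Hence (1) has a unique minimizer $\tilde\beta$ over $\mathcal M$. By Lemma 4, $Z=Z(\tilde\beta)$ satisfies $\|Z\|_\#\le C$.

The nuclear norm satisfies
$$\|\beta_S\|_*\ge\|P_S\beta_SP_c\|_*+\|Q_S\beta_SQ_c\|_*.$$
The function $\beta\mapsto\mathrm E_S\|P_S\beta_SP_c\|_*$ is convex and invariant under permutations within clusters, so it is at least $\mathrm E_S\|\bar\beta_S\|_*$. Thus
$$R_k(\beta)-R_k(\bar\beta)\ge N\sqrt{q/k}\;\mathrm E_S\|Q_S\beta_SQ_c\|_*.$$
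Obtain $Z'$ from $Z$ by dividing the rows of each cluster $I$ by $\kappa_I$. By (A.9) and duality of the operator and nuclear norms,
$$\langle Z,Q_r\beta Q_c\rangle=\mathrm E_S\langle Z'_S,Q_S\beta_SQ_c\rangle\le\frac2\alpha\|Z\|_\#\,(k^{-1/2}+\xi)\{R_k(\beta)-R_k(\bar\beta)\}.$$
Averaging preserves the constraint and does not increase the roughness penalty. For large $C_1$, Lemma 5 therefore shows that $\tilde\beta$ is the unique minimizer of (1).

It remains to bound $d=\tilde\beta-\beta^*\in\mathcal M$. By (A.1) and Lemma 4,
$$L_0(\tilde\beta)-L_0(\beta^*)\ge c\|d\|_F^2-C\xi\sqrt{Nq}\,\|d\|_F.$$
Also $F(d)\le2\sqrt{Nq}\|d\|_F$, and $R_k(d)\le\sqrt{K_cNq}\|d\|_F$ because $d_S$ has rank at most $K_c$. The roughness penalty changes by at most $C\gamma_1\sqrt{Nq}\|d\|_F$. As $\beta^*$ is feasible, comparing objective values gives $\|d\|_F\le C\lambda\sqrt{Nq}$.

Each block has at least $\alpha^2Nq$ cells, so $\max\|d_{ij}\|_2\le C_3\lambda$. For large $C_2$, rows or columns from different clusters remain distinct. □

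**Lemma 6.** *For a standard normal $z$ and real $\theta,s$, we have $\mathrm E|\theta+sz|\le(\theta^2+2s^2/\pi)^{1/2}$.*

**Proof.** We may take $s=1$ and $\theta\ge0$. Let $\varphi$ and $\Phi$ be the normal density and distribution function, and put $h=2\Phi(\theta)-1\le\theta$. Then $f(\theta)=\mathrm E|\theta+z|$ equals $\theta h+2\varphi(\theta)$, and $f'=h$. The Mills ratio bound $\varphi(\theta)\le(1+\theta)\{1-\Phi(\theta)\}$ gives
$$2\varphi(\theta)h\le(1-h)(h+\theta h)\le\theta(1-h^2).$$
Hence $ff'\le\theta$, so $f(\theta)^2-\theta^2\le f(0)^2=2/\pi$. □

**Proof of Theorem 3(ii).** A linear change of basis preserves $\mathcal P_k$, so we may assume $\Sigma=I$. Fix $\rho\in(\sqrt{2/\pi},\nu/2)$, set $\lambda=\rho\sigma_m/\sqrt k$, and choose $\gamma$ with $\xi\ll\gamma\ll k^{-1/2}$.

Let $\|\cdot\|_\diamond$ be the norm on $kp\times q$ matrices whose unit ball is the convex hull of $\{xy^\top:\|x\|_2\le1,\ \|y\|_\infty\le1\}$. Its dual norm is $\max_{\|x\|_2\le1}\|W^\top x\|_1$. Let $\mathcal C$ be the set of arrays with zero row sums, zero column sums, and $|\beta|_\infty\le k^{-1/2}$. Define
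$$\Omega_1(\beta)=\lambda Nq\,k^{-1/2}\,\mathrm E_S\|\beta_S\|_\diamond\quad\text{on }\mathcal C,$$
with $\Omega_1=\infty$ elsewhere. Then $\Omega=\gamma F+\Omega_1$ belongs to $\mathcal P_k$.

*Step 1: the restricted minimizer.* The elements of $\mathcal M\cap\mathcal C$ have the form $(u_iv_jd)$, and there $\Omega_1=\lambda Nq\|d\|_2$. By Lemma 4, the derivative of the objective at zero in the direction $(u_iv_jw)$ is at most
$$Nq(-b/2+C\xi+\lambda+2\gamma)<0.$$
Hence the unique minimizer $\tilde\beta$ over $\mathcal M$ is nonzero, and it recovers the biclusters.

Put $Z=Z(\tilde\beta)$. Here $Z_{ij}-Z_{ij}^0=(H_{ij}-I)(\beta_{ij}^*-\tilde\beta_{ij})$, so Lemma 4 gives $\|Z-Z^0\|_\#\le Ck^{-1/2}$ and $\|Z\|_\#\le C$. By Lemma 5, only (A.8) remains to be checked.

*Step 2: a uniform inequality.* The common value $\kappa$ in (A.9) is $\{1+o(1)\}k/N$. Thus $\tau=\lambda N\kappa/\sqrt k$ tends to $\rho\sigma_m$. Put $V_S=Q_SZ_SQ_c$. We claim that whp, for all $S$, $x$, and $\theta\in\mathbb R$,
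$$q^{-1}\|\theta v+V_S^\top x\|_1\le(\theta^2+\tau^2\|x\|_2^2)^{1/2}.\tag{A.10}$$

It suffices to take $\|x\|_2=1$ and $\theta\ge0$. Put $y_j=v_j(V_S^\top x)_j$, so that $\sum_jy_j=0$. Put also $y_j^0=v_j(Z_S^{0\top}Q_Sx)_j$. Since $k\xi^2\to0$, uniformly in $S$ and $x$,
$$\|y-y^0\|_2\le\|(Z-Z^0)_S\|_{\rm op}+\|Z_S^0P_c\|_F=o(\sqrt q).$$

Given the time points, for fixed $S$ and $x$, the $y_j^0$ are independent centered normal variables. Their variances are at most $Cp$ and, by (A.1), average at most $\sigma_m^2+o(1)$. Consider the bounds
$$\frac1q\sum_j|\theta+y_j|\le\Big(\theta^2+\frac2\pi\sigma_m^2\Big)^{1/2}+o(1),\qquad\Big\{\frac1q\sum_j(y_j)_-^2\Big\}^{1/2}\le\frac{\sigma_m}{\sqrt2}+o(1),\tag{A.11}$$
where $y_-=\max(-y,0)$. By Lemma 6 and Jensen's inequality, both hold in conditional expectation with $y^0$ in place of $y$.

Both left sides are $q^{-1/2}$-Lipschitz in $y$. A deviation of fixed size $\eta$ therefore has probability at most $2e^{-c\eta^2q/p}$. The number of sets $S$, times the sizes of $\eta$-nets for $x$ and for $\theta\in[0,\sigma_m]$, is $\exp\{O(kp\log(Nq))\}=e^{o(q/p)}$. Also $\|Z^0_S\|_{\rm op}\le C\sqrt q$, so passing to the nets costs $O(\eta)$. As $\eta$ is arbitrary, (A.11) holds whp uniformly over $S$, $x$, and $\theta\in[0,\sigma_m]$.

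For $\theta\le\sigma_m$, the first bound gives (A.10), because $\rho^2>2/\pi$. For $\theta>\sigma_m$, use $|\theta+y_j|\le\theta+y_j+(y_j)_-^2/(2\theta)$ together with $\sum_jy_j=0$. The second bound then gives
$$\Big(\frac1q\sum_j|\theta+y_j|\Big)^2\le\theta^2+\frac9{16}\sigma_m^2+o(1).$$
Since $9/16<2/\pi$, this proves (A.10).

*Step 3: verification of (A.8).* Let $\beta\in\mathcal C$. Then $\bar\beta\in\mathcal M\cap\mathcal C$, so $\bar\beta=(u_iv_jd)$ for some $d$. Choose a unit vector $e$ with $e^\top d=\|d\|_2$, and put
$$x_S=k^{-1/2}(u_ie)_{i\in S},\qquad W_S=q^{-1}(x_Sv^\top+V_S/\tau).$$
We have $V_S^\top x_S=0$. Decomposing any $x$ along $x_S$ and its orthogonal complement, (A.10) shows that $W_S$ has dual norm at most one. Therefore
$$\Omega_1(\beta)\ge\frac{\lambda Nq}{\sqrt k}\,\mathrm E_S\langle W_S,\beta_S\rangle=\lambda Nq\|d\|_2+\frac{\lambda N\kappa}{\tau\sqrt k}\langle Z,Q_r\beta Q_c\rangle.$$
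By the definition of $\tau$, this is (A.8). □

**Proof of Corollary 1.** The first statement follows from Theorem 2. For the second, Theorem 1 applies when $k^{-1/2}$ is the larger term of $b_k$.

Otherwise, assume by symmetry that $N\ge q$, so that $qb^2\le8c^2\log N$. Reveal $g$, $v$, and all but one randomly chosen sample with $u_i=1$. The remaining such sample is uniform among $N/2+1$ candidates. Any two of these hypotheses have Kullback–Leibler divergence $mqb^2/\sigma^2$. For small $c$, Fano's inequality shows that every estimator eventually fails with probability at least $1/2$. □
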